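# Optimal shrinkage estimation of change-points in models with structural changes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the estimation of $m$ change-points when imprecise prior information about their positions is available. The observations are independent, the changes have fixed size, and risks are asymptotic. In the limit experiment, we consider all estimators that are at no dates less likely to be exact than maximum likelihood. Among them, we determine the one most likely to be exact when the conjectured dates are true. It is an admissible penalized likelihood estimator, and its gain equals a capacity on $\mathbb Z^m$. Under matching upper and lower bounds on the probability of a near tie in the likelihood, an integral test decides whether the gain is positive. In Gaussian regression with i.i.d. regressors, the gain is always positive when $m\ge3$, and we give the exact condition on the design when $m\le2$. If the regressors have four moments, the optimal gain is attained without knowledge of the coefficients, the variance or the design law. As an illustration, for three Gaussian mean shifts the gain stays bounded away from zero as the shifts become small, although the probability that maximum likelihood is exact tends to zero.

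## 1. Introduction

This paper deals with regression models whose coefficients change at $m$ unknown dates. Here the dates are the target and the coefficients are nuisance parameters. We suppose that something is believed, but not known, about the dates. They may be expected to agree with a calendar of policy changes, or to be the same in several countries. We ask whether such information can improve the dating when it is right without harming it when it is wrong, and what the best use of it is.

The dates are usually estimated by least squares or maximum likelihood. For changes of fixed size, the error converges in law to the location of the maximum of a two-sided random walk; see Hinkley [13], Bai [1] and Bai and Perron [2]. Perron and Qu [16] show that linear restrictions on the coefficients do not alter the asymptotic behaviour of the estimated dates. Bayes-type estimators are studied by Casini and Perron [8]. Our starting point is Chen and Nkurunziza [9], who construct Stein-type estimators of the coefficients. They explicitly leave aside shrinkage estimators of the change-points, which are our subject.

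For a continuous location parameter, the best invariant estimator is typically inadmissible in three or more dimensions (Stein [19], Brown [5]) and admissible in fewer (Brown and Fox [7]). Brown [6] and Eaton [12] relate admissibility to recurrence. The problem of doing well under prior information, subject to a bound on the risk elsewhere, goes back to Hodges and Lehmann [14]; see also Bickel [3]. For an integer translation parameter, Blackwell [4] gives one-dimensional examples of inadmissibility. On a finite parameter space, maximum likelihood is admissible under zero–one loss; see Choirat and Seri [10]. None of these results settles the problem for change-points, and we know of no earlier dominance or optimality theorem for their shrinkage. We contribute in three ways.

First, we solve the optimization problem in the limit experiment. Among the rules that are nowhere less likely to be exact than maximum likelihood, the best one at the conjectured dates is a penalized likelihood estimator. It is admissible, and at all other dates its risk equals that of maximum likelihood (Theorem 4.1). In Gaussian regression, we attain its gain with all nuisance parameters unknown (Theorem 4.3).

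Second, we determine when the gain is positive, under two-sided bounds on the probability of near ties (Theorem 4.2). These bounds hold for every i.i.d. design in Gaussian regression. For mean shifts the threshold is three breaks, as Brown's theory would suggest, but in general it is different. One break suffices for the coefficient of a dummy variable, and two suffice for an interaction of normal regressors. For discrete data, the threshold can be any positive integer or infinite (Proposition 5.1).

Third, for Gaussian regression we give a closed-form rule in the limit experiment that shrinks towards any three or more linear restrictions on the dates (Corollary 4.2). For Gaussian mean shifts we also show that the gains can be large compared with the performance of maximum likelihood (Theorem 5.1).

Unlike [9], we assume independent observations. Our dominance statements are asymptotic, as they must be when the regime laws are known: maximum likelihood over finitely many dates is then a Bayes rule for the uniform prior.

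Section 2 presents the model, and Section 3 expresses the attainable gain as a capacity. Section 4 contains the shrinkage estimators and their properties. Section 5 gives examples and Section 6 concludes. The longer proofs are in the Appendix.

## 2. Statistical model and assumptions

### 2.1. The regression model

With $T_0^0=0$ and $T_{m+1}^0=T$, let
$$
y_t=z_t'\delta_j+\sigma u_t,\qquad T_{j-1}^0<t\le T_j^0,\quad j=1,\dots,m+1. \tag{2.1}
$$

**Assumptions.**

- $(\mathcal A_1)$ The pairs $(z_t,u_t)$ are i.i.d., and $u_t$ is standard normal and independent of $z_t$. Further, $\mathrm E\|z_t\|^4<\infty$ and $\mathrm E z_tz_t'$ is positive definite.
- $(\mathcal A_2)$ The number $m$ is known. The unknown $\sigma>0$ and $\delta_j$ do not depend on $T$, and $\delta_j\ne\delta_{j+1}$.
- $(\mathcal A_3)$ The conjectured dates are $T_j^*=[T\lambda_j]$, where $0<\lambda_1<\dots<\lambda_m<1$.

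Dates are estimated with error $O_p(1)$, so the local alternatives are $T^0=T^*+\theta$ with $\theta\in\mathbb Z^m$. We write $w_j=z_t'(\delta_j-\delta_{j+1})/\sigma$.

### 2.2. The limit experiment

For $j=1,\dots,m$, let $F_j^-$ and $F_j^+$ be distinct, mutually absolutely continuous laws. Under $P_\theta$ we observe independent variables $X_{j,t}$, $t\in\mathbb Z$, with law $F_j^-$ for $t\le\theta_j$ and law $F_j^+$ for $t>\theta_j$.

In the *regression case*, $F_j^-$ and $F_j^+$ are the laws of $(z_t,y_t)$ before and after a change in a Gaussian regression. Statements about the limit experiment need no moments of $z_t$, only $P(w_j\neq0)>0$. The same experiment describes $m$ independent series with one change each.

Let $\xi_j=\log(dF_j^-/dF_j^+)$, $S_j(0)=0$ and $S_j(n)-S_j(n-1)=\xi_j(X_{j,n})$. Then
$$
L_\theta=\frac{dP_\theta}{dP_0}=\exp\sum_{j}S_j(\theta_j).
$$
Unless indicated otherwise, $P$ and $\mathrm E$ refer to $P_0$. For some $\rho_j<1$ and all $n$,
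$$
\mathrm E e^{S_j(n)/2}=\rho_j^{|n|},\qquad P(S_j(-n)\in A)=\mathrm E\big[e^{S_j(n)};-S_j(n)\in A\big]. \tag{2.2}
$$
In the regression case, $S_j(n)$ is conditionally $\mathcal N(-v^2/2,v^2)$ given the regressors, where $v^2$ is a sum of $|n|$ independent copies of $w_j^2$.

The *unrestricted estimator* (UE) is the maximum likelihood estimator $\hat\theta$, where $\hat\theta_j$ is the smallest maximizer of $S_j$. The law $\nu=\nu_1\otimes\dots\otimes\nu_m$ of $\hat\theta-\theta$ does not depend on $\theta$. Put $p_j=\nu_j(0)$ and $p=\prod_jp_j$. Since $L_{\hat\theta}\ge1$, we have $\nu(x)\le p$ for all $x$.

By Spitzer's identity [17], a random walk stays nonpositive with probability $\exp\{-\sum_nn^{-1}P(S(n)>0)\}$. For staying negative, replace $>$ by $\ge$. With (2.2), this gives
$$
p_j=\exp\Big\{-\sum_{n\ge1}n^{-1}\,\mathrm E\min\big(1,e^{S_j(n)}\big)\Big\}>0. \tag{2.3}
$$

### 2.3. Conditions on near ties

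The following conditions are used only where they are mentioned. Let $H_j$ be positive and nondecreasing on $(0,\infty)$, constant on $[1,\infty)$, and such that $H_j(2t)\le CH_j(t)$.

- $(\mathcal B_1)$ For each $j$ there is $n_j\ge1$ such that $P(|S_j(n_j)|\le t)\ge cH_j(t)$ for $0<t\le1$.
- $(\mathcal B_2)$ For some $\varrho<1$, $P(|S_j(n)|\le t)\le C\varrho^nH_j(t)$ for all $j$, $n\ge1$ and $0<t\le1$.

Throughout, $c$ and $C$ are positive constants that may change from line to line. Define
$$
\Phi_j(t)=\int_0^tH_j,\qquad \omega(s)=\frac1s\prod_{j=1}^m\Phi_j^{-1}(s),\qquad I=\int_0^1\omega(s)^{1/(m-1)}\,\frac{ds}{s}. \tag{2.4}
$$
For $m=1$, set $I=\sup_{0<s\le1}\omega(s)=1/H_1(0+)$.

## 3. The asymptotic risk of estimators of the change-points

A *rule* is a possibly randomized estimator $d$ of $\theta$. The *exact-dating loss* is $1\{d\ne\theta\}$, and the *counting loss* is $\#\{j:d_j\ne\theta_j\}$. Their risks are $1-s_\theta(d)$ and $m-s^H_\theta(d)$, where
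$$
s_\theta(d)=P_\theta(d=\theta),\qquad s_\theta^H(d)=\sum_jP_\theta(d_j=\theta_j).
$$
The exact-dating loss is meant when no loss is named.

For a summable $f\ge0$ on $\mathbb Z^m$, let $V(f)=\mathrm E\max_\theta f(\theta)L_\theta$. The Bayes regret of the UE is
$$
\mathcal E(f)=\sup_d\sum_\theta f(\theta)\{s_\theta(d)-p\}=V(f)-p\sum_\theta f(\theta)=\mathrm E\Big[\max_\theta f(\theta)L_\theta-f(\hat\theta)L_{\hat\theta}\Big]. \tag{3.1}
$$
The last form and $L_\theta\le L_{\hat\theta}$ show that $\mathcal E(f\wedge1)\le\mathcal E(f)$. Define the capacity
$$
\operatorname{Cap}=\inf\{\mathcal E(f):f\ge0\text{ finitely supported},\ f(0)=1\}.
$$
Define $\mathcal E^H$ and $\operatorname{Cap}^H$ in the same way, with $s^H_\theta(d)-\sum_jp_j$ in place of $s_\theta(d)-p$.

The next lemma is a quantitative form of Stein's [18] condition for admissibility.

**Lemma 3.1.** *The maximum of $s_0(d)-p$, over the rules with $s_\theta(d)\ge p$ for all $\theta$, is attained and equals $\operatorname{Cap}$. The UE is admissible if and only if $\operatorname{Cap}=0$. The same holds for the counting loss with $\operatorname{Cap}^H$.*

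*Proof.* Describe a rule by the conditional probabilities $\varphi_a$ of $d=a$ given the data. We may allow $\sum_a\varphi_a\le1$, since leftover mass can be assigned anywhere. These families form a convex set, which is compact in the product of the weak* topologies of $L^\infty(P_0)$. Each $s_\theta=\mathrm E\varphi_\theta L_\theta$ is continuous and linear.

Let $B\ni0$ be finite, and let $f\ge0$ range over the functions supported on $B$ with $f(0)=1$. The minimax theorem gives
$$
\max\{s_0-p:s_\theta\ge p\text{ on }B\setminus\{0\}\}=\max_\varphi\inf_f\sum_\theta f(\theta)(s_\theta-p)=\inf_f\mathcal E(f).
$$
Let $B\uparrow\mathbb Z^m$ and use compactness. The admissibility statement follows because translating a rule moves an improvement from any point to $0$. For the counting loss, use the conditional probabilities of $d_j=n$ instead of the $\varphi_a$. ∎

**Lemma 3.2.** *In model (2.1) under $(\mathcal A_1)$–$(\mathcal A_3)$, let $\hat T$ satisfy $\liminf_TP_\theta(\hat T=T^0)\ge p$ for each fixed $\theta$. Then $\limsup_TP_0(\hat T=T^0)\le p+\operatorname{Cap}$, even if $\hat T$ uses the true coefficients.*

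*Proof.* Cut the sample at the midpoints between the conjectured dates. For $\theta$ in a fixed finite set and $T$ large, the pieces are distributed as segments of the $m$ sequences of Section 2.2. Thus $\hat T-T^*$ is a rule, and (3.1) applies to every finitely supported $f$. ∎

## 4. Shrinkage estimators and related asymptotic properties

### 4.1. The optimal estimator

Call a rule *optimal* if it attains the maximum in Lemma 3.1. The following theorem holds for arbitrary laws $F_j^\pm$.

**Theorem 4.1.** *There is a function $f^*:\mathbb Z^m\to(0,1]$ with $f^*(0)=1$ such that every optimal rule $d^*$ has the following properties.*

1. *Almost surely, $d^*$ maximizes $f^*(\theta)L_\theta$.*
2. *$s_0(d^*)=p+\operatorname{Cap}$, and $s_\theta(d^*)=p$ for every $\theta\ne0$.*
3. *$d^*$ is admissible.*

*If every $\xi_j(X_{j,1})$ has a continuous law, then $d^*$ is almost surely unique.*

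*Proof.* Take finitely supported $f_i$ with $f_i(0)=1$ and $\mathcal E(f_i)\to\operatorname{Cap}$. By truncation we may assume $f_i\le1$. Along a subsequence, $f_i\to f^*$ pointwise. For an optimal $d^*$,
$$
\mathcal E(f_i)-\operatorname{Cap}=\mathrm E\Big[\max_\theta f_i(\theta)L_\theta-f_i(d^*)L_{d^*}\Big]+\sum_{\theta\ne0}f_i(\theta)\{s_\theta(d^*)-p\}.
$$
Both terms on the right are nonnegative, so both tend to zero. Fatou's lemma applied to the first term gives (1).

In particular, $f^*(d^*)L_{d^*}\ge f^*(0)L_0=1$. Since $d^*$ takes every value with positive probability, $f^*>0$. The second term now gives (2). A rule at least as good as $d^*$ is also optimal, so it has the same risk by (2). This proves (3). Finally, if the increments have continuous laws, the maximizer in (1) is almost surely unique. ∎

In the regression case, $d^*$ is a penalized least squares estimator. It minimizes $\operatorname{SSR}(\theta)-2\sigma^2\log f^*(\theta)$, where $\operatorname{SSR}(\theta)=-2\sigma^2\log L_\theta$ is the sum of squared residuals, centred at $\theta=0$. The penalty is least at the conjectured dates.

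### 4.2. When shrinkage dominates the UE

**Theorem 4.2.** *The following statements hold for both losses.*

1. *If $(\mathcal B_1)$ holds and $I<\infty$, then the UE is inadmissible.*
2. *If $(\mathcal B_2)$ holds and $I=\infty$, then the UE is admissible.*

The proof is in Appendix B. Suppose that $m\ge2$ and that both conditions hold with $H_j(t)=t^{\kappa_j}$ on $(0,1]$. Then the UE is inadmissible exactly when
$$
\sum_{j=1}^m\frac1{1+\kappa_j}>1 .
$$

**Corollary 4.1.** *In the regression case, $(\mathcal B_1)$ and $(\mathcal B_2)$ hold with*
$$
H_j(t)=\mathrm E\min(1,t/|w_j|),\qquad0<t\le1 .
$$
*Hence, for either loss, the UE is inadmissible*

- *for $m=1$, if and only if $P(w_1=0)>0$;*
- *for $m=2$, if and only if $\int_0^1\Phi_1^{-1}(s)\Phi_2^{-1}(s)s^{-2}\,ds<\infty$;*
- *for $m\ge3$, always.*

*Proof.* The function $H_j$ is concave, so $H_j(2t)\le2H_j(t)$ and $H_j(t)\ge tH_j(1)$ for $t\le1$. With $N$ standard normal and $v$ as in Section 2.2, uniformly in $t\le1$,
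$$
P(|S_j(n)|\le t\mid v)=e^{-v^2/8}\,\mathrm E\big[e^{-vN/2};|vN|\le t\big]\asymp e^{-v^2/8}\min(1,t/v).
$$
Since $\rho_j=\mathrm Ee^{-w_j^2/8}$ and $v$ is at least the modulus of the first copy of $w_j$, the expectation is at most $C\rho_j^{n-1}H_j(t)$. For $n=1$, both factors decrease in $|w_j|$, so the expectation is at least $c\rho_jH_j(t)$. Finally, $\Phi_j^{-1}(s)\le C\sqrt s$, which gives $I<\infty$ for $m\ge3$. ∎

### 4.3. Unknown coefficients, variance and design

Let $b=r=\lceil\log T\rceil$ and $B=\{-b,\dots,b\}^m$. Call an observation *outer* if it lies in none of the windows $(T_j^*-b,T_j^*+b]$. For $\theta\in B$, the conjectured dates classify all outer observations correctly. Construct an estimator as follows.

1. From the outer observations, compute the least squares estimates $\check\delta_j$ and $\check\sigma$ and the empirical law of the regressors. These define an estimated limit experiment. Denote its expectation by $\check{\mathrm E}$, and its value of (2.3), multiplied over $j$, by $\check p$.
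2. Let $\check f$ minimize the convex function
$$
\check V_r(f)-\check p\sum_{\theta\in B}f(\theta),\qquad \check V_r(f)=\check{\mathrm E}\Big(\sum_{\theta\in B}\{f(\theta)L_\theta\}^r\Big)^{1/r}, \tag{4.1}
$$
over $f\ge0$ on $B$ with $f(0)=1$.
3. Let $\check L_\theta$ be the likelihood ratio of the observations in the windows, evaluated at $\check\delta_j$ and $\check\sigma$. Draw $d\in B$ with probabilities proportional to $\{\check f(\theta)\check L_\theta\}^{r-1}$, and put $\hat T^s=T^*+d$.

These steps are well defined with probability tending to one for $\theta\in B$. Otherwise put $\hat T^s=T^*$.

To cover dates far from $T^*$, take a preliminary estimator $\check T$ and an independent $U$ uniform on $\{1,\dots,b\}$. Put $\hat T^c=\hat T^s$ if $\|\check T-T^*\|_\infty\le U$, and $\hat T^c=\check T$ otherwise.

**Theorem 4.3.** *Suppose that $(\mathcal A_1)$–$(\mathcal A_3)$ hold.*

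1. *The estimator $\hat T^s$ attains the bound of Lemma 3.2:*
$$
\liminf_T\min_{\theta\in B}P_\theta(\hat T^s=T^0)\ge p,\qquad\lim_TP_0(\hat T^s=T^0)=p+\operatorname{Cap}.
$$
2. *Along any sequence of true dates for which $\check T-T^0=O_p(1)$,*
$$
\liminf_TP(\hat T^c=T^0)\ge\min\Big\{p,\ \liminf_TP(\check T=T^0)\Big\}.
$$
*If in addition $T^0=T^*$, then $P(\hat T^c=T^0)\to p+\operatorname{Cap}$.*

**Remark 4.1.** Under the conditions of [1, 2], the least squares dates have error $O_p(1)$. When $P(w_j=0)=0$ for all $j$, they are exact with limiting probability $p$. With this choice of $\check T$, the estimator $\hat T^c$ is asymptotically no worse than least squares, however far the conjecture is from the truth.

### 4.4. A closed-form rule and linear restrictions

We return to the limit experiment in the regression case. For $e\in\{\pm e_1,\dots,\pm e_m\}$, let $D_e=\log(L_{\hat\theta}/L_{\hat\theta+e})\ge0$. Let $K_e$ be the distribution function of $D_e$ under $P_0$ given $\hat\theta=0$. Given the data, draw $U_e$ uniformly from $[K_e(D_e-),K_e(D_e)]$. Put
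$$
c_0=\min_j\inf_{0<t\le1}t^{-1}P(-t<S_j(1)<0)\in(0,1].
$$

For a positive function $G$ on $\mathbb Z^m$, let $\beta(x,y)=\{G(y)-G(x)\}/\{G(y)+G(x)\}$. Draw $e$ uniformly from the $2m$ directions and set
$$
d_G=\hat\theta+e\,1\{U_e<c_0\beta(\hat\theta,\hat\theta+e)\}.
$$
Thus one date is moved by one step, and only if the fit hardly deteriorates. The next result is an analogue of Stein's [20] superharmonic condition.

**Proposition 4.1.** *Let $\bar G(\theta)$ be the mean of $G$ over the $2m$ neighbours of $\theta$. Then*
$$
s_\theta(d_G)\ge p+\frac{c_0p}{2}\Big(1-\frac{\bar G(\theta)}{G(\theta)}\Big).
$$

*Proof.* For $e=e_j$, the event $\{\hat\theta_j=0,\ D_e<t\}$ occurs if $-t<S_j(1)<0$, the left walk stays negative, and the right walk never exceeds $S_j(1)$ after time $1$. The case $e=-e_j$ is similar. Hence $K_e(t-)\ge c_0\min(t,1)$, and so $e^{-D_e}\ge1-U_e/c_0$.

Under $P_x$ given $\hat\theta=x$, the variable $U_e$ is uniform. Let $y=\theta-e$ and $a=c_0\beta(y,\theta)_+$. Then
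$$
P_\theta(\hat\theta=y,\ U_e<a)=\mathrm E_y\big[e^{-D_e};\hat\theta=y,\ U_e<a\big]\ge p\Big(a-\frac{a^2}{2c_0}\Big).
$$
On the other hand, $P_\theta(\hat\theta=\theta,\ U_{-e}<c_0\beta(\theta,y))=pc_0\beta(\theta,y)_+$.

Therefore $s_\theta(d_G)-p$ is at least $pc_0$ times the mean, over the neighbours $y$, of $\beta-\beta^2/2$, where $\beta=\beta(y,\theta)$. With $\tau=G(y)/G(\theta)$, we have $\beta=(1-\tau)/2+(1+\tau)\beta^2/2$. Hence $\beta-\beta^2/2\ge(1-\tau)/2$. ∎

**Corollary 4.2.** *In the regression case, let $R$ be an integer $k\times m$ matrix of rank $k$. If $k\ge3$, there are $G$ and $\gamma>0$ such that*
$$
s_\theta(d_G)\ge p+\gamma\,1\{R\theta=0\}\qquad\text{for all }\theta .
$$
*If $k\le2$ and $\mathrm E|w_j|^{-1}<\infty$ for all $j$, no rule satisfies such an inequality.*

For example, with independent series having one mean shift each, shrinkage towards a common but unspecified date gives a uniform gain exactly when there are at least four series.

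## 5. Illustrative examples and size of the gain

### 5.1. Gaussian regression

By Corollary 4.1, the UE of a single break is inadmissible if only the coefficient of a random dummy variable changes. For two breaks with $H_j(t)\asymp t\log^{a_j}(e/t)$, it is inadmissible exactly when $a_1+a_2>2$. A mean shift has $a_j=0$, and a change in the slope of a standard normal regressor has $a_j=1$. A change in the coefficient of a product of two independent standard normal regressors has $a_j=2$.

The next theorem shows that the improvement can be large.

**Theorem 5.1.** *Consider the limit experiment for Gaussian mean shifts, so that $w_j=\Delta_j$ is a nonzero constant.*

1. *If $m\ge3$ and all $|\Delta_j|\le1$, then $\operatorname{Cap}\ge c_m$ and $p\le C_m\prod_j\Delta_j^2$. The positive constants $c_m$ and $C_m$ depend only on $m$.*
2. *Suppose that all $|\Delta_j|$ equal a fixed $\Delta$. For all large $m$, there is a rule whose counting risk is at most $Ce^{-cm}$ at $\theta=0$ and nowhere exceeds the risk $m(1-p_1)$ of the UE.*

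### 5.2. Discrete observations

Suppose that the regimes alternate between two laws, so that each pair $(F_j^-,F_j^+)$ consists of these laws in some order.

**Proposition 5.1.** *The following statements hold for both losses.*

1. *Let the two laws be Bernoulli with distinct parameters $\pi_1,\pi_2\in(0,1)$. Put $\alpha_1=\log(\pi_1/\pi_2)$ and $\alpha_2=\log\{(1-\pi_2)/(1-\pi_1)\}$. If $\alpha_1/\alpha_2$ is rational, the UE is inadmissible for every $m$. If it is irrational, the UE is admissible for every $m$.*
2. *For each integer $m_0\ge2$, there are two discrete laws for which the UE is inadmissible if and only if $m\ge m_0$.*

## 6. Conclusion

For independent observations and changes of fixed size, we have identified the best asymptotic use of conjectured dates that never lowers the probability of exact dating. Its gain is a capacity, and near ties in the likelihood govern whether the gain is positive. In Gaussian regression, three breaks always suffice, and the optimal gain can be attained from the data. We have not treated serially dependent errors or an unknown number of breaks.

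## Appendix A: Technical results on the regret

Let $\mathcal E_j$ be the functional (3.1) for the $j$th sequence alone. It is convex, positively homogeneous and translation invariant. Let $\mathcal L_j(f)$ be the sum of $\mathcal E_j$ over the restrictions of $f$ to the lines parallel to $e_j$. Splitting according to the value of $\hat\theta_j$ and changing measure gives
$$
\mathcal L_j(f)=\sum_x\mathrm E\Big[\max_n\big\{f(x+ne_j)e^{S_j(n)}-f(x)\big\};\ \hat\theta_j=0\Big]. \tag{A.1}
$$

**Lemma A.1.** *For summable $f\ge0$ and every $j$,*
$$
\frac p{p_j}\mathcal L_j(f)\le\mathcal E(f)\le\sum_i\mathcal L_i(f),\qquad\sum_i\mathcal L_i(f*\nu)\le\mathcal E^H(f)\le\sum_i\mathcal L_i(f).
$$

*Proof.* For the first lower bound, keep the coordinates $\hat\theta_{-j}$ other than the $j$th, and choose $d_j$ to maximize $f(\cdot,\hat\theta_{-j})e^{S_j(\cdot)}$.

For the first upper bound, write $\theta=(\theta_1,\theta')$, and let primes refer to the last $m-1$ sequences. Put $h(\theta_1)=\max_{\theta'}f(\theta_1,\theta')L'_{\theta'}$. Integrating over the first sequence gives
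$$
\mathcal E(f)=\mathrm E\,\mathcal E_1(h)+p_1\sum_{\theta_1}\mathcal E'(f(\theta_1,\cdot)).
$$
The last form in (3.1) shows that $\mathcal E_1(\max_ih_i)\le\sum_i\mathcal E_1(h_i)$. Since $\mathrm EL'_{\theta'}=1$, we get $\mathrm E\,\mathcal E_1(h)\le\mathcal L_1(f)$. Induction on $m$ gives the bound.

For the counting loss, fix $\theta_{-j}$. Then $d_j$ is a randomized rule for the $j$th sequence, which gives the upper bound. For the lower bound, let $f_j$ be the convolution of $f$ with the laws $\nu_i$, $i\ne j$, in the corresponding coordinates. Choosing $d_j$ to maximize $f_j(\cdot,\hat\theta_{-j})e^{S_j(\cdot)}$ yields the weighted gain $\mathcal L_j(f_j)$. By convexity and translation invariance, $\mathcal L_j(f_j)\ge\mathcal L_j(f*\nu)$. ∎

Let $A_{j,n}=\{S_j(n)\le0\}$ for $n>0$ and $A_{j,n}=\{S_j(n)<0\}$ for $n<0$. Put
$$
Q_{j,n}(f)=\sum_x\mathrm E\big[\big(f(x+ne_j)e^{S_j(n)}-f(x)\big)_+;\ A_{j,n}\big].
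$$

**Lemma A.2.** *For every $n\ne0$, we have $(p_j/|n|)\,Q_{j,n}(f)\le\mathcal L_j(f)\le\sum_{l\ne0}Q_{j,l}(f)$.*

*Proof.* The event $\{\hat\theta_j=0\}$ is the intersection of all the $A_{j,l}$, so (A.1) gives the upper bound.

Some cyclic rearrangement of the increments between $0$ and $n$ keeps the walk on or below its chord (see [17]). Given $S_j(n)$, the walk therefore stays on or below the chord with probability at least $1/|n|$. If this and $A_{j,n}$ occur, then $\hat\theta_j=0$ provided that the two outer walks, started at $0$ and at $n$, stay negative on the left and nonpositive on the right. This independent event has probability $p_j$. Now use (A.1). ∎

We also need an elementary inequality. If $g=(f\wedge1-\frac12)_+$ and $s\le0$, then
$$
\big(f(y)e^s-f(x)\big)_+\ge\big(g(y)-g(x)+s\big)_+ . \tag{A.2}
$$
Indeed, if $g(y)>g(x)$, then $f(y)e^s\ge(g(y)+\frac12)e^s\ge g(y)+\frac12+s$ and $f(x)\le g(x)+\frac12$. Otherwise the right side is zero.

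The integral $I$ is of the type that appears in Cianchi's [11] anisotropic Sobolev inequality. We need a one-sided lattice version, which we prove by the classical method of truncation, and a converse.

**Lemma A.3.** *Suppose that $I<\infty$. Let $\Phi_j^\pm$ be convex and nondecreasing, vanish at $0$, and satisfy $\Phi_j^++\Phi_j^-\ge\Phi_j$ on $[0,1]$. Put*
$$
D(g)=\sum_j\sum_\pm\sum_x\Phi_j^\pm\big((g(x\pm e_j)-g(x))_+\big).
$$
*There is $c_*>0$, depending only on the $\Phi_j$, such that $D(g)\ge c_*$ for every finitely supported $g:\mathbb Z^m\to[0,\frac12]$ with $g(0)=\frac12$.*

*Proof.* We may assume $D(g)\le\frac12$. For $i\ge0$, let $g_i$ be the $2^i$th largest value of $g$. Put $h_i=g_i-g_{i+1}$ and $g^{(i)}=(g\wedge g_i-g_{i+1})_+$. Then $\sum_ih_i=\frac12$. Convex functions vanishing at $0$ are superadditive, so $\sum_iD(g^{(i)})\le D(g)$.

The function $g^{(i)}$ is nonzero at fewer than $2^{i+1}$ points, and it equals $h_i$ on some set of $2^i$ points. Let $N_j$ be the number of lines parallel to $e_j$ that meet this set. The Loomis–Whitney inequality [15] states that $\prod_jN_j\ge2^{i(m-1)}$. On each such line, $g^{(i)}$ rises by at least $h_i$ in each of the two directions. In each direction there are at most $2^{i+1}$ rising steps altogether. By Jensen's inequality,
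$$
D(g^{(i)})\ge2^{i+1}\Phi_j(2^{-i-1}h_iN_j)\qquad\text{for each }j.
$$

Put $\varepsilon_i=\sum_l2^{-|i-l|/2}D(g^{(l)})>0$ and $s_i=2^{-i}\varepsilon_i$. Inverting the last display and multiplying over $j$ gives
$$
h_i^m\le2^m\varepsilon_i\,\omega(s_i).
$$
Moreover, $\sum_i\varepsilon_i\le6D(g)$, $s_0\le\frac12$ and $s_{i+1}\le s_i/\sqrt2$.

If $m=1$, summing gives $\frac12\le12\,I\,D(g)$. If $m\ge2$, the intervals $[s_i,\sqrt2s_i)$ are disjoint, and $\omega\ge\omega(s_i)/\sqrt2$ on the $i$th of them. Hence $\sum_i\omega(s_i)^{1/(m-1)}\le CI$. Hölder's inequality gives $\frac12\le2(6D(g))^{1/m}(CI)^{(m-1)/m}$. ∎

The doubling property of $H_j$ gives an integer $K\ge2$ such that $tH_j(t)\le K\Phi_j(t)$ for all $j$ and $t$. Consequently,
$$
\Phi_j(\lambda t)\le\lambda^K\Phi_j(t),\qquad\lambda\ge1. \tag{A.3}
$$
Write $\nabla_jg(x)=g(x+e_j)-g(x)$.

**Lemma A.4.** *If $I=\infty$, then for every $\varepsilon>0$ there is a finitely supported $g:\mathbb Z^m\to[0,1]$ with $g(0)\ge\frac12$ and $\sum_j\sum_x\Phi_j(|\nabla_jg(x)|)<\varepsilon$.*

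*Proof.* Let $t_{j,i}=\Phi_j^{-1}(2^{-i})$ and $\tau=2^{-1/K}$. By (A.3), $t_{j,i+1}\le\tau t_{j,i}$. Fix $i_0$ with all $t_{j,i_0}\le\frac12$, and take weights $h_i\ge0$, $i_0\le i\le i_1$, with sum one.

Let $\gamma_j$ start from $\gamma_j(0)=1$, have slope $-t_{j,i}$ on successive intervals of length $h_i/t_{j,i}$, and vanish afterwards. Put $\bar g(x)=\min_j\gamma_j(|x_j|)$ on $\mathbb R^m$.

The $i$th range of values of $\bar g$ is taken on a shell between two boxes. The outer box has half-sides at most $\tilde h_i/t_{j,i}$, where $\tilde h_i=\sum_{l\le i}\tau^{i-l}h_l$. The shell has thickness $h_i/t_{j,i}$ in direction $j$. On it, $\sum_j\Phi_j(|\partial_j\bar g|)=2^{-i}$ almost everywhere. Therefore
$$
\int\sum_j\Phi_j(|\partial_j\bar g|)\le m2^m\sum_i\frac{h_i\,\tilde h_i^{\,m-1}}{\omega(2^{-i})}. \tag{A.4}
$$

For $m=1$, put all the weight on one $i$ with $\omega(2^{-i})$ large.

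For $m\ge2$, let $a_i=\omega(2^{-i})^{1/(m-1)}$. Then $\sum_ia_i=\infty$, because $I=\infty$. Define $\tilde a_i$ in the same way as $\tilde h_i$. Call $i\in[i_0,i_1]$ good if $\tilde a_i\le C_0a_i$, where $C_0=2/(1-\tau)$. Since $\sum\tilde a_i\le\sum a_i/(1-\tau)$, the good indices carry at least half of the sum of the $a_i$ over $[i_0,i_1]$. Let $M$ be their total. Take $h_i=a_i/M$ for good $i$, and $h_i=0$ otherwise. Then (A.4) is at most $m2^m(C_0/M)^{m-1}$, which tends to zero as $i_1\to\infty$.

Finally, take $g(x)=\bar g(x+\zeta)$ with $\zeta$ uniform on $[0,1]^m$. Then $g(0)\ge\frac12$. By Jensen's inequality, the mean of the lattice sum is at most the integral in (A.4). Some value of $\zeta$ therefore works. ∎

**Lemma A.5.** *Under $(\mathcal B_2)$, every finitely supported $g:\mathbb Z^m\to[0,1]$ satisfies $\mathcal L_j(g^K)\le C\sum_x\Phi_j(|\nabla_jg(x)|)$.*

*Proof.* We may assume $\varrho\ge\rho_j$. By (2.2), $(\mathcal B_2)$ extends to negative $n$. A term of $Q_{j,n}(g^K)$ vanishes unless $a=g(x+ne_j)$ exceeds $g(x)$. In that case write $g(x)=a(1-t)$.

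If $t\le1/(2K)$, the integrand is at most $Ka^Kt$, and it vanishes unless $|S_j(n)|\le2Kt$. The term is then at most $C\varrho^{|n|}a^K\Phi_j(t)$. If $t>1/(2K)$, the term is at most $a^K\rho_j^{|n|}$, so the same bound holds.

By (A.3), $a^K\Phi_j(t)\le\Phi_j(at)$. By convexity and (A.3),
$$
\sum_x\Phi_j(|g(x+ne_j)-g(x)|)\le|n|^K\sum_x\Phi_j(|\nabla_jg(x)|).
$$
Sum over $n$ and apply Lemma A.2. ∎

## Appendix B: Proofs of the results of Section 4

**Proof of Theorem 4.2.** (1) Let $f\ge0$ be summable with $f(0)\ge1$, and put $g=(f\wedge1-\frac12)_+$. Define
$$
\Phi_j^\pm(a)=\int_0^aP\big(S_j(\pm n_j)\ge-t,\ A_{j,\pm n_j}\big)\,dt .
$$
By (2.2) and $(\mathcal B_1)$, $\Phi_j^++\Phi_j^-\ge c\Phi_j$ on $[0,1]$. By (A.2),
$$
Q_{j,\pm n_j}(f)\ge\sum_x\Phi_j^\pm\big((g(x\pm n_je_j)-g(x))_+\big).
$$
Apply Lemma A.3 on the sublattice $\prod_jn_j\mathbb Z$. With Lemma A.2, this gives $\sum_j\mathcal L_j(f)\ge c$, where $c$ does not depend on $f$.

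Lemma A.1 now gives $\operatorname{Cap}>0$. Since $(f*\nu)(0)\ge p$, the same bound applied to $(f*\nu)/p$ gives $\operatorname{Cap}^H>0$. Conclude by Lemma 3.1.

(2) Take $g$ from Lemma A.4 and put $f=(g/g(0))^K$. By Lemmas A.1 and A.5, both $\mathcal E(f)$ and $\mathcal E^H(f)$ are at most $C\varepsilon$. Hence both capacities vanish. ∎

**Proof of Theorem 4.3.** Condition on the outer observations. Their law does not depend on $\theta\in B$, and they are independent of the observations in the windows. Checks denote quantities in the estimated experiment.

*Step 1: the estimated experiment.* With probability tending to one, the estimated laws $F_j^-$ and $F_j^+$ are distinct for every $j$. The objective (4.1) is then at least
$$
\check{\mathcal E}(f)\ge\max_{\theta\in B}f(\theta)\check P_\theta(\hat\theta\notin B),
$$
and these probabilities are positive. Hence a minimizer exists.

Differentiation under the expectation gives
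$$
\partial_\theta\check V_r(\check f)=\check{\mathrm E}_\theta\,a_\theta,\qquad a_\theta=\big\{\check f(\theta)L_\theta/\|\check fL\|_r\big\}^{r-1}.
$$
The first-order conditions give $\partial_\theta\check V_r(\check f)\ge\check p$ for $\theta\ne0$, with equality when $\check f(\theta)>0$. By Euler's identity for homogeneous functions,
$$
\partial_0\check V_r(\check f)=\check V_r(\check f)-\check p\sum_{\theta\ne0}\check f(\theta)\ge\check p+\check{\mathcal E}(\check f\wedge1).
$$
Hölder's inequality gives $\sum_\theta a_\theta\le|B|^{1/r}$, and $|B|^{1/r}\to1$. Thus, in the estimated experiment, the rule with probabilities $a_\theta/\sum_\eta a_\eta$ has success probabilities
$$
\check s_\theta\ge|B|^{-1/r}\big\{\check p+1\{\theta=0\}\,\check{\mathcal E}(\check f\wedge1)\big\}. \tag{B.1}
$$

*Step 2: coupling.* For each break and each adjacent regime, consider three laws:

- that of the true log-likelihood increment;
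- that of the increment computed from a true observation with $\check\delta$ and $\check\sigma$;
- that of the increment in the estimated experiment.

Their pairwise $L^1$-Wasserstein distances are at most some $\eta_T=O_p(T^{-1/5})$. To see this, note first that the parameter errors are $O_p(T^{-1/2})$. Next, a true increment is distributed as $|w_j|u\pm w_j^2/2$. Since $P(w_j^2>x)\le Cx^{-2}$, the mean Wasserstein distance between the empirical and true laws of $w_j^2$ is at most
$$
C\int_0^\infty\min\big\{x^{-2},\ T^{-1/2}(1\wedge x^{-1})\big\}\,dx=O(T^{-1/2}\log T).
$$
The corresponding distance for $|w_j|$ is at most the square root of that for $w_j^2$.

Under each $\theta\in B$, the three log-likelihood functions on $B$ can therefore be coupled in pairs, with mean uniform distance at most $2mb\eta_T$.

*Step 3: comparison.* The probabilities used to draw $d$ are $2r$-Lipschitz functions of the log-likelihood in the uniform norm, whatever $\check f$ is. Hence the true conditional success probabilities differ from $\check s_\theta$ by at most $4rmb\eta_T=o_p(1)$, uniformly on $B$.

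The $n$th term of the series in (2.3) changes by at most $\eta_T$. With probability tending to one, it is at most $\varrho^n$ in both experiments, for a fixed $\varrho<1$. Thus $\check p-p=O_p(T^{-1/6})$.

Further,
$$
V(f)=\sum_\theta f(\theta)\,\mathrm E_\theta\frac{\max_\eta f(\eta)L_\eta}{\sum_\eta f(\eta)L_\eta},
$$
and the ratio is $2$-Lipschitz in the log-likelihood. For $f\le1$ supported on $B$, it follows that
$$
|\check{\mathcal E}(f)-\mathcal E(f)|\le|B|\,\big(4mb\eta_T+|\check p-p|\big)=o_p(1).
$$
In particular, $\check{\mathcal E}(\check f\wedge1)\ge\operatorname{Cap}-o_p(1)$. Now (B.1) and bounded convergence give the lower bounds in (1). Lemma 3.2 gives the matching upper bound at $\theta=0$.

*Step 4: the combined estimator.* The events $\{\|\check T-T^*\|_\infty\le U\}$ and $\{\|\theta\|_\infty\le U\}$ differ with probability at most $P(\|\check T-T^0\|_\infty>M)+M/b$, for every $M$. This probability therefore tends to zero. The second event is independent of the data and implies $\theta\in B$. Conditioning on it proves (2). ∎

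**Proof of Corollary 4.2.** The image under $R$ of simple random walk on $\mathbb Z^m$ is a symmetric, finitely supported walk on a lattice of rank $k$. It is transient exactly when $k\ge3$. In that case, let $G(\theta)$ be the expected number of visits to $\{x:Rx=0\}$ by the walk started at $\theta$. Then $0<G<\infty$, $G$ is constant on this set, and $G-\bar G=1\{R\theta=0\}$. Proposition 4.1 gives the claim with $\gamma=c_0p/(2G(0))$.

Let $k\le2$. By recurrence, there is a finitely supported $g_0:R\mathbb Z^m\to[0,1]$ with $g_0(0)=1$ and
$$
\sum_j\sum_y|g_0(y+Re_j)-g_0(y)|^2<\varepsilon .
$$
Let $\chi$ be a Lipschitz function with values in $[0,1]$, equal to one on $[-1,1]^m$ and zero outside $[-2,2]^m$. Put $g(x)=g_0(Rx)\chi(x/N)$.

Each fibre of $R$ has at most $CN^{m-k}$ points in the cube of radius $2N+1$. The kernel has at least $cN^{m-k}$ points in the cube of radius $N$. The moment condition gives $(\mathcal B_2)$ with $H_j(t)=t\wedge1$. If a rule had gain $\gamma$ on the kernel and no loss elsewhere, then (3.1) and Lemmas A.1 and A.5 would give
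$$
c\gamma N^{m-k}\le\mathcal E(g^K)\le CN^{m-k}\{\varepsilon+O(N^{-2})\}.
$$
Let $N\to\infty$ and then $\varepsilon\to0$ to obtain $\gamma=0$. ∎

## Appendix C: Proofs of the results of Section 5

**Proof of Theorem 5.1(1).** In this proof, constants depend only on $m$. Let $q(\mu)$ be the probability that a Gaussian walk with drift $-\mu$ and unit variance stays negative. For $0<\mu\le1$, with $Z$ standard normal,
$$
\sum_nn^{-1}P(Z>\mu\sqrt n)=\log(1/\mu)+O(1).
$$
By Spitzer's identity, $q(\mu)\asymp\mu$. Put $N_j=\lceil\Delta_j^{-2}\rceil$. Then $p_j=q(|\Delta_j|/2)^2\asymp1/N_j$, which gives the bound on $p$.

Let $f$ be finitely supported with $f(0)=1$. By the maximal inequality for the $2m$ one-sided martingales $e^{S_j}$,
$$
P(L_{\hat\theta}\le2)\ge c_1:=(1-2^{-1/m})^{2m}.
$$
Let $\Lambda=\prod_j[-C_1N_j,C_1N_j]$. The maximal inequality for the supermartingales $e^{S_j/2}$ gives $P(\hat\theta\notin\Lambda)\le2me^{-C_1/8}$. Choose $C_1$ so that this is at most $c_1/4$. Put $A=\{x\in\Lambda:f(x)\ge\frac14\}$.

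Suppose first that $p|A|\le c_1/4$. Since $P(\hat\theta\in A)\le p|A|$, we obtain
$$
\mathcal E(f)\ge\mathrm E\big(1-f(\hat\theta)L_{\hat\theta}\big)_+\ge c_1/4 .
$$

Suppose next that $p|A|>c_1/4$. For $N_j\le n<2N_j$, let $E_n$ be the event that:

- $S_j(i)<0$ for all $i<0$, and $-\frac14\le S_j(n)<0$;
- $S_j(i)<iS_j(n)/n$ for $0<i<n$;
- $S_j(n+i)-S_j(n)<-i\Delta_j^2/4$ for all $i>0$.

On $E_n$, we have $\hat\theta_j=0$, and $n$ is the unique maximizer of $S_j(i)/i$ over $i\ge1$. These events are therefore disjoint. Given $S_j(n)\in[-\frac14,0)$, the probability of $E_n$ is
$$
n^{-1}q(|\Delta_j|/2)\,q(|\Delta_j|/4)\ge cN_j^{-2}.
$$
The density of $S_j(n)$ on this interval is at least $c$, because $1\le n\Delta_j^2\le4$.

Let $g=((4f)\wedge1-\frac12)_+$. By (A.1) and (A.2),
$$
\mathcal L_j(f)\ge cN_j^{-2}\sum_{n=N_j}^{2N_j-1}\sum_x\big(g(x+ne_j)-g(x)\big)_+^2 .
$$
By Lemma A.1, $\mathcal E(f)$ is thus at least $cp$ times the mean, over $(n_1,\dots,n_m)\in\prod_j[N_j,2N_j)$, of
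$$
\sum_j\sum_x\big(g(x+n_je_j)-g(x)\big)_+^2 .
$$
Each coset of $\prod_jn_j\mathbb Z$ that meets $A$ contributes at least $c_*$ to this sum. This is Lemma A.3 with $\Phi_j^+(t)=t^2$ and $\Phi_j^-=0$, which applies because $m\ge3$. A coset has at most $(2C_1+1)^m$ points in $\Lambda$, so at least $c/p$ cosets meet $A$. Hence $\mathcal E(f)\ge c$ in this case too. ∎

**Proof of Theorem 5.1(2).** Write $\theta'=(\theta_1,\theta_2,\theta_3)$, and let $|\cdot|$ be the maximum norm. By Corollary 4.1, some rule for three breaks dominates the UE under the counting loss, strictly at $0$. Mix its translates by $x\in\mathbb Z^3$ with weights proportional to $(1+|x|)^{-4}$, and use the UE for the other coordinates. The resulting rule $d'$ has counting risk at most
$$
m(1-p_1)-c(1+|\theta'|)^{-4}.
$$

There are no ties, so $p'=\max_{n\ne0}\nu_1(n)<p_1$. Put $\eta=(1-p_1)(p_1-p')/4$ and
$$
A=\big\{|\hat\theta'|\le m,\ \#\{j:\hat\theta_j=0\}\ge m(p_1-\eta)\big\}.
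$$
Let $d=0$ on $A$ and $d=d'$ elsewhere. Hoeffding's inequality and (2.2) give $P_0(A^c)\le Ce^{-cm}$, which proves the bound at $0$.

We bound the probability that $d$ has a larger loss than $d'$. If $\theta$ has more than $m(1-p_1)/2$ nonzero coordinates, the count in $A$ has mean at most $m(p_1-2\eta)$. Hence $P_\theta(A)\le e^{-cm}$. Otherwise, $d$ can be worse only if the loss of $d'$ is below $m(1-p_1)/2$, and this has probability at most $Ce^{-cm}$.

If $|\theta'|>2m$, we also have $P_\theta(A)\le C\rho_1^{|\theta'|/2}$. The risk of $d$ therefore exceeds that of $d'$ by at most $Cme^{-c\max(m,|\theta'|)}$. For large $m$, this is less than the gain of $d'$ at every $\theta$. ∎

**Proof of Proposition 5.1.** Take $f(x)=e^{-t\|x\|_1}$ in Lemmas A.1 and A.2. Since $f(x)\ge e^{-t|n|}f(x+ne_j)$ and $\sum_xf(x)\le Ct^{-m}$, both regrets are at most
$$
Ct^{1-m}\sum_j\sum_{n\ne0}|n|\,P(-t|n|\le S_j(n)\le0). \tag{C.1}
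$$
By (3.1) and its analogue for the counting loss, the UE is admissible if (C.1) tends to zero along some sequence $t\to0$. By (2.2), for small $t$ the terms with $|n|\ge N$ have sum $O(\varrho^N)$, for some $\varrho<1$.

(1) Here $S_j(n)=\pm(i\alpha_1-i'\alpha_2)$ with $i,i'\ge0$ and $i+i'=|n|$. The numbers $\alpha_1$ and $\alpha_2$ have the same sign. If their ratio is rational, then $P(S_j(n)=0)>0$ for some $n$. Thus $(\mathcal B_1)$ holds with $H_j=1$, and $I<\infty$ for every $m$.

If the ratio is irrational, let $N$ be the denominator of one of its continued fraction convergents. The best approximation property gives $|S_j(n)|\ge|\alpha_2|/(2N)$ for $0<|n|<N$. With $t=|\alpha_2|/(2N^2)$, these terms of (C.1) vanish. Hence (C.1) is $O(N^{2m}\varrho^N)$, which tends to zero.

(2) Put $\kappa=m_0-\frac32$ and $\varepsilon_0=1$. We shall choose positive rationals $\varepsilon_i\le\varepsilon_{i-1}/2$. Let the first law give mass $a\varepsilon_{i-1}^\kappa$ to $\varepsilon_i$ for $i\ge1$. It gives the remaining mass to $\sqrt2$ and $-\sqrt3$, in such a way that $e^x$ has mean one. This is possible for small $a>0$. The second law has density $e^x$ with respect to the first, so the increments of $S_j$ are plus or minus the observations.

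Condition $(\mathcal B_1)$ holds with $n_j=1$ and $H_j(t)=t^\kappa$. For $m\ge m_0$ we have $m>1+\kappa$, so the UE is inadmissible.

We now choose the $\varepsilon_i$ inductively. A nonempty sum of at most $N$ terms from $\{\sqrt2,-\sqrt3,\varepsilon_1,\dots,\varepsilon_{i-1}\}$ is a nonzero element of $\mathbb Q(\sqrt2,\sqrt3)$ with bounded denominator. Its conjugates are $O(N)$. Taking its field norm shows that its modulus is at least $c_iN^{-3}$, where $c_i$ depends only on the earlier choices.

With $N_i=\lceil\log^2(1/\varepsilon_i)\rceil$, choose $\varepsilon_i$ so small that $c_iN_i^{-3}\ge(N_i+1)\varepsilon_i$. Then every nonempty sum of at most $N_i$ terms from $\{\sqrt2,-\sqrt3,\varepsilon_1,\dots,\varepsilon_i\}$ has modulus at least $\varepsilon_i$.

Take $t=\varepsilon_i/(2N_i)$. For $0<|n|\le N_i$, the event in (C.1) requires an observation equal to some $\varepsilon_l$ with $l>i$. This has probability at most $CN_i\varepsilon_i^\kappa$. Hence (C.1) is at most
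$$
C(N_i/\varepsilon_i)^{m-1}\big(N_i^3\varepsilon_i^\kappa+\varrho^{N_i}\big).
$$
For $m\le m_0-1$ we have $m-1<\kappa$, so this tends to zero. ∎
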